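# A Short Proof for Optimizing over Cones with Approximate Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Hegde, Jegelka, and Schmidt stated that two approximate projections, head and tail, suffice to estimate a vector in an arbitrary cone at any condition number. Their theorem assumes a convex objective with restricted smoothness and restricted strong convexity. We give a short, self-contained proof of it, after correcting a misprinted exponent. The theorem asserts the existence of an algorithm, and our simplification comes from replacing their Frank–Wolfe inner phase with a relaxed greedy iteration. Each outer iteration then halves the error up to an additive noise term, so neither a radius schedule nor a stopping test is needed. The assumptions and the order of the oracle complexity are unchanged, and the constant in the error bound drops from 64 to 32.

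## 1 Introduction

Many estimation problems ask us to recover a structured vector $\theta^\star$ from a convex loss $f$, such as $f(\theta)=\frac12\|X\theta-b\|^2$. Sparsity, low rank, and graph sparsity all place $\theta^\star$ in a non-convex cone. Exact projection onto such a cone can be slow or NP-hard, even when approximate projection is fast.

Cohen, Hegde, Jegelka, and Schmidt [2, Theorem 5] state that approximate projections suffice under restricted smoothness and strong convexity, whatever the ratio of the two constants. Their algorithm, 2PHASE-PGD, runs Frank–Wolfe at a radius determined by a guess of the current error. It then projects and halves the guess. The guess can become invalid at the unknown noise level, so the algorithm also has an early exit. This suggests a question:

*Can the theorem be derived from a single contraction inequality that holds at every iteration?*

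We show that it can, under the same assumptions. Our inner phase alternates between shrinking towards its starting point and taking a gradient step along one approximately projected direction. The proof has three steps:

- A telescoping sum bounds the objective gap by a concave quadratic in a number $\tau$ that measures how far the inner phase moved.
- Averaging bounds the effect of the noise by a linear function of $\tau$.
- Completing the square eliminates $\tau$ and gives the contraction.

Table 1 lists the obligations that disappear.

| | 2PHASE-PGD as printed in [2] | This paper |
|---|---|---|
| Smoothness | Must be extended to Frank–Wolfe directions, which can leave the cone where it is assumed | Used only along that cone |
| Outer loop | Maintains a radius, which must bound the current error | Iterates one fixed map |
| Noise level | Requires an exit test and an analysis of its outcomes | Requires no separate case |

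*Table 1: What an analysis of each algorithm has to handle.*

### 1.1 Related work

Head and tail approximations are due to Hegde, Indyk, and Schmidt [6]. The theorem and the two-phase architecture are due to [2]. That paper prints no proof and refers to a full version. We have not been able to consult such a version or the text of Schmidt's thesis [9], which may contain one. Our comparison is therefore with the algorithm printed in [2].

Our inner phase adapts the relaxed greedy algorithm of Barron, Cohen, Dahmen, and DeVore [1, Section 2]. For least squares, they shrink by a prescribed factor and select an atom using the shrunken residual, without knowing the norm of the target. Related greedy methods for smooth convex objectives appear in [4, 10], and shrinking towards a fixed anchor goes back to Halpern [5].

The weighted telescoping is standard in Frank–Wolfe analysis [7], and generalized conditional gradient methods [11] also track the total weight of the atoms. Zhou and Sun [12] analyze Frank–Wolfe with a head-type oracle and a known radius. Ding, Zhang, and Chen [3] combine averaging with periodic exact projection for low-rank recovery.

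The averaging step is Maurey's empirical method [8]. The form of the noise term in [2] suggests that its authors used a similar argument, and we claim no novelty for this step. Our contribution is the combination: the negative quadratic term produced by the greedy steps absorbs the noise, which makes the radius unnecessary. None of the cited results is used as a black box.

## 2 Results

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, $\|\cdot\|$ is the Euclidean norm, and $B$ is the closed unit ball. A *cone* is a nonempty set closed under multiplication by nonnegative scalars. It need not be convex or symmetric. The first four definitions are those of [2].

**Definition 1 (Restricted smoothness).** The function $f$ is *$L$-smooth over* a cone $C$ if, for all $x\in\mathbb R^d$ and $u\in C$,
$$\langle\nabla f(x+u)-\nabla f(x),u\rangle\le L\|u\|^2 .$$

**Definition 2 (Restricted strong convexity).** The function $f$ is *$\ell$-strongly convex over* a cone $C$ if, for all $x\in\mathbb R^d$ and $u\in C$,
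$$f(x+u)\ge f(x)+\langle\nabla f(x),u\rangle+\tfrac{\ell}{2}\|u\|^2 .$$

### 2.1 Approximate projections

Let $D$, $C^\star$, $C_{\mathcal H}$, $C_{\mathcal T}$ be cones, and let $0<c_{\mathcal H}\le 1\le c_{\mathcal T}$.

**Definition 3 (Head approximation).** A $(D,C_{\mathcal H},c_{\mathcal H})$-head approximation maps each $g\in\mathbb R^d$ to a unit vector $\mathrm{Head}(g)\in C_{\mathcal H}$ with
$$\langle g,\mathrm{Head}(g)\rangle\ge c_{\mathcal H}\langle g,u\rangle\quad\text{for every unit vector }u\in D .$$

**Definition 4 (Tail approximation).** A $(C^\star,C_{\mathcal T},c_{\mathcal T})$-tail approximation maps each $z\in\mathbb R^d$ to a vector $\mathrm{Tail}(z)\in C_{\mathcal T}$ with
$$\|z-\mathrm{Tail}(z)\|\le c_{\mathcal T}\|z-u\|\quad\text{for every }u\in C^\star .$$

### 2.2 Main result

Sums and differences of sets are Minkowski sums and differences, and $j\times C$ is the sum of $j$ copies of $C$. Define the cones
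$$D=C^\star-C_{\mathcal T},\qquad K_j=D-j\times C_{\mathcal H}.$$

**Theorem 5.** *Suppose we are given a $(C^\star,C_{\mathcal T},c_{\mathcal T})$-tail approximation and a $(D,C_{\mathcal H},c_{\mathcal H})$-head approximation. Let $L,\ell>0$ and*
$$k=\left\lceil\frac{16(1+c_{\mathcal T})^2L}{c_{\mathcal H}^2\,\ell}\right\rceil,\qquad m=\left\lfloor\frac1{c_{\mathcal H}^2}\right\rfloor .$$
*Assume that $f$ is $L$-smooth over $C_{\mathcal H}$ and $\ell$-strongly convex over $K_k$. Let $\theta^\star\in C^\star$ be arbitrary, and put*
$$\eta=\sup_{u\in K_m\cap B}\langle\nabla f(\theta^\star),u\rangle .$$
*Then the iterates of Algorithm 2 satisfy, for all $t\ge0$,*
$$\|\theta^{(t+1)}-\theta^\star\|\le\frac12\|\theta^{(t)}-\theta^\star\|+\frac{8(1+c_{\mathcal T})^2}{\ell}\,\eta. \tag{1}$$
*For $0<\varepsilon<1$ and any $R\ge\|\theta^\star\|$, the output $\hat\theta$ after $T=\lceil\log_2(2/\varepsilon)\rceil$ iterations satisfies*
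$$\|\hat\theta-\theta^\star\|\le\max\left(\frac{32(1+c_{\mathcal T})^2}{\ell}\,\eta,\ \varepsilon R\right). \tag{2}$$
*The algorithm makes $T$ tail calls, $kT$ head calls, and $kT$ gradient calls. Its remaining work is $O(d)$ per gradient call.*

For $\varepsilon\ge1$, the output $\hat\theta=0$ already satisfies (2). The algorithm never uses $R$. As in [2], strong convexity is assumed over $k$ copies of $C_{\mathcal H}$, but the noise term involves only $1/c_{\mathcal H}^2$ copies.

**Relation to the printed statement.** Three points in [2, Theorem 5] need comment.

1. Its Minkowski sums contain an unsubscripted $C$. We read this as $C_{\mathcal H}$, the cone from which its algorithm draws directions.
2. Its noise term uses $1/c_{\mathcal H}^2$ copies of this cone, and we round down, which gives the stronger claim. Using the ball instead of the sphere only replaces the noise term by its positive part, and this does not affect the maximum in (2).
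3. Its left-hand side is printed as $\|\hat\theta-\theta^\star\|^2$. The square must be a misprint, since no algorithm satisfies that version. Take $d=1$, all cones equal to $\mathbb R$, $f(\theta)=\theta^2/2$, $L=\ell=c_{\mathcal H}=c_{\mathcal T}=1$, $\varepsilon=1/2$, and $R=2M$. Both $\theta^\star=M$ and $\theta^\star=-M$ meet the hypotheses, with $\eta=M$. Every output is at distance at least $M$ from one of them, so the squared bound would force $M^2\le256M$ for all $M>0$.

**Example.** Let $C^\star=C_{\mathcal T}$ be the $s$-sparse vectors and $C_{\mathcal H}$ the $2s$-sparse vectors. Thresholding gives $c_{\mathcal H}=c_{\mathcal T}=1$, so $m=1$ and $k=\lceil64L/\ell\rceil$. Take $f(\theta)=\frac12\|X\theta-b\|^2$ with $b=X\theta^\star+\xi$. The hypotheses say that $\|Xu\|^2\le L\|u\|^2$ for $2s$-sparse $u$ and $\|Xu\|^2\ge\ell\|u\|^2$ for $2(k+1)s$-sparse $u$. Since vectors in $K_1$ are $4s$-sparse, (2) gives
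$$\|\hat\theta-\theta^\star\|\le\max\big(256\sqrt s\,\|X^\top\xi\|_\infty/\ell,\ \varepsilon R\big).$$

## 3 Algorithm

**Algorithm 1: GREEDYPHASE$(x)$**

> Set $z_0=x$. For $i=1,\dots,k$:
>
> 1. Shrink: $y_i=x+(1-1/i)^2(z_{i-1}-x)$.
> 2. Query: $g_i=-\nabla f(y_i)$ and $h_i=\mathrm{Head}(g_i)$.
> 3. Step: $z_i=y_i+\beta_ih_i$, where $\beta_i=\max(\langle g_i,h_i\rangle,0)/L$.
>
> Return $z_k$.

**Algorithm 2: Outer loop**

> Set $\theta^{(0)}=0$. For $t=0,\dots,T-1$:
>
> $\qquad\theta^{(t+1)}=\mathrm{Tail}\big(\text{GREEDYPHASE}(\theta^{(t)})\big)$.
>
> Return $\hat\theta=\theta^{(T)}$.

Algorithm 1 evaluates the gradient *after* shrinking. As a result, convexity alone handles the shrinking, and smoothness is needed only along $h_i$. The step length is read off from the gradient, so no radius has to be supplied.

## 4 Analysis

Assume the hypotheses of Theorem 5, and abbreviate $a=1+c_{\mathcal T}$ and $c=c_{\mathcal H}$.

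### 4.1 Consequences of the definitions

For every $x\in\mathbb R^d$,
$$f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\tfrac L2\|u\|^2\qquad(u\in C_{\mathcal H}), \tag{3}$$
$$f(x-u)\ge f(x)-\langle\nabla f(x),u\rangle+\tfrac\ell2\|u\|^2\qquad(u\in K_k). \tag{4}$$

For (3), integrate $\langle\nabla f(x+tu)-\nabla f(x),u\rangle\le Lt\|u\|^2$ over $t\in[0,1]$.

If $K_k$ is symmetric, (4) is Definition 2. In general, put $\phi(t)=f(x-tu)-\frac\ell2t^2\|u\|^2$. Definition 2 at the point $x-tu$ with step $tu$ reads $\phi(0)\ge\phi(t)-t\phi'(t)$. Thus $(\phi(t)-\phi(0))/t$ has nonnegative derivative for $t>0$. Hence $\phi(1)-\phi(0)\ge\phi'(0)$, which is (4).

For a unit vector $h\in C_{\mathcal H}$, comparing (3) at $u=h$ with (4) at $u=-h$ gives $\ell\le L$. So $a^2L/(c^2\ell)\ge1$, and the roundings in Theorem 5 satisfy
$$\frac{16a^2L}{c^2\ell}\le k\le\frac{17a^2L}{c^2\ell},\qquad m\ge\frac1{2c^2}. \tag{5}$$

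### 4.2 The inner phase

**Lemma 6.** *Let $x\in C_{\mathcal T}$, $r=\|\theta^\star-x\|$, and $z=\text{GREEDYPHASE}(x)$. Then $z-x\in k\times C_{\mathcal H}$, and there is a $\tau\ge0$ such that*
$$z-x\in\tau\operatorname{conv}(C_{\mathcal H}\cap B)\qquad\text{and}\qquad f(z)-f(\theta^\star)\le\frac Lk\left(\frac{2r\tau}{c}-\frac{\tau^2}{2}\right).$$

*Proof.* Let $p_i=\theta^\star+(1-1/i)^2(z_{i-1}-\theta^\star)$ be the point obtained by shrinking towards $\theta^\star$ instead of $x$. Then
$$p_i-y_i=\frac{2i-1}{i^2}(\theta^\star-x)$$
lies in $D$ and has norm at most $2r/i$. We have
$$
\begin{aligned}
f(z_i)-f(y_i)&\le-\tfrac L2\beta_i^2 &&\text{by (3)},\\
f(y_i)-f(p_i)&\le\langle g_i,p_i-y_i\rangle\le\frac{2r}{i}\cdot\frac{L\beta_i}{c} &&\text{by convexity and Definition 3},\\
f(p_i)-f(\theta^\star)&\le(1-1/i)^2\big(f(z_{i-1})-f(\theta^\star)\big) &&\text{by convexity}.
\end{aligned}
$$
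Add these inequalities, multiply by $i^2$, and write $\tau_i=i\beta_i$:
$$i^2\big(f(z_i)-f(\theta^\star)\big)\le(i-1)^2\big(f(z_{i-1})-f(\theta^\star)\big)+L\left(\frac{2r\tau_i}{c}-\frac{\tau_i^2}{2}\right).$$
Let $\tau=\frac1k\sum_{i=1}^k\tau_i$. Summing over $i$ and using $\sum_i\tau_i^2\ge k\tau^2$ gives the bound on $f(z)$.

The update rule telescopes in the same way. From $i^2(z_i-x)=(i-1)^2(z_{i-1}-x)+i\tau_ih_i$ we get
$$z-x=\sum_{i=1}^k\frac{i\tau_i}{k^2}\,h_i .$$
The coefficients are nonnegative and sum to at most $\tau$. Since $0\in C_{\mathcal H}\cap B$, both inclusions follow. ∎

### 4.3 The noise

**Lemma 7 (Maurey's argument).** *If $u\in D$, $\tau\ge0$, and $v\in\tau\operatorname{conv}(C_{\mathcal H}\cap B)$, then*
$$\langle\nabla f(\theta^\star),u-v\rangle\le\eta\left(\|u-v\|+\frac{\tau}{\sqrt m}\right).$$

*Proof.* The vector $v$ is the mean of a finitely supported random vector in $C_{\mathcal H}$ of norm at most $\tau$. Let $V$ be the average of $m$ independent copies of that vector. Then $u-V\in K_m$ and $\mathbb E\|V-v\|^2\le\tau^2/m$. Therefore
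$$\langle\nabla f(\theta^\star),u-v\rangle=\mathbb E\langle\nabla f(\theta^\star),u-V\rangle\le\eta\,\mathbb E\|u-V\|\le\eta\left(\|u-v\|+\frac{\tau}{\sqrt m}\right).\qquad∎$$

### 4.4 Proof of Theorem 5

Let $x=\theta^{(t)}\in C_{\mathcal T}$. Take $r$, $z$, $\tau$ from Lemma 6, and put $e=\|z-\theta^\star\|$. The vector $\theta^\star-z=(\theta^\star-x)-(z-x)$ lies in $K_k$. Apply (4) at $\theta^\star$, then Lemmas 6 and 7, and finally maximize over $\tau$:
$$
\begin{aligned}
\frac\ell2e^2&\le f(z)-f(\theta^\star)+\langle\nabla f(\theta^\star),\theta^\star-z\rangle\\
&\le\eta e+\left(\frac{2Lr}{kc}+\frac{\eta}{\sqrt m}\right)\tau-\frac{L}{2k}\tau^2\\
&\le\eta e+\frac{k}{2L}\left(\frac{2Lr}{kc}+\frac{\eta}{\sqrt m}\right)^2 .
\end{aligned}
$$
For $p,q\ge0$, the inequality $e^2\le pe+q^2$ implies $e\le p+q$. Together with (5), this gives
$$e\le\frac{2\eta}{\ell}+\frac2c\sqrt{\frac{L}{k\ell}}\;r+\sqrt{\frac{k\ell}{Lm}}\;\frac\eta\ell\le\frac{r}{2a}+(2+\sqrt{34}\,a)\frac\eta\ell\le\frac r{2a}+\frac{8a\eta}{\ell}.$$
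By Definition 4,
$$\|\theta^{(t+1)}-\theta^\star\|\le\|\mathrm{Tail}(z)-z\|+e\le ae,$$
which proves (1). Iterating (1) from $\theta^{(0)}=0$ yields
$$\|\hat\theta-\theta^\star\|\le2^{-T}\|\theta^\star\|+\frac{16a^2\eta}{\ell}\le\frac12\left(\varepsilon R+\frac{32a^2\eta}{\ell}\right),$$
and (2) follows. The operation counts are immediate from the two algorithms. ∎
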